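\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.3cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\comb}{\mathsf{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bl}{\underline{\beta}}
\newcommand{\bu}{\overline{\beta}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Sharp limits of over-relaxation on Hadamard manifolds]{Sharp limits of over-relaxation for proximal minimization of strongly quasiconvex functions on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much over-relaxation the relaxed-inertial proximal point algorithm tolerates when it minimizes a strongly quasiconvex function on a Hadamard manifold. Let the step sizes vary in $[\bl,\bu]$ and the relaxation parameters in $[1-\rho,1+\rho]$ with $0<\rho<1$, and let the inertia terms satisfy the usual summability condition. The method converges for all such manifolds, all such functions having a minimizer and all such parameter sequences if and only if $\rho^2\leq\bl/\bu$. Beyond this bound it has periodic orbits on positive definite matrices of sufficiently large size, although every $\rho<1$ is allowed in Euclidean space. For a prescribed modulus $\gamma$, the critical value of $\rho$ equals $\min\{1,\max\{(\bl/\bu)^{1/2},(\gamma\bl)^{1/4}\}\}$ up to absolute constant factors. We also construct an orbit of period three for a strongly convex function on the $4\times4$ positive definite matrices. It satisfies all hypotheses of the convergence theorems of Despr\'es and Pischke for equilibrium problems, which therefore need a further restriction in the presence of curvature.
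\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

An over-relaxed proximal point method does not stop at the proximal point but continues in the same direction for a fraction of the distance just travelled. For monotone operators on Hilbert spaces, any fraction bounded away from $1$ can be used, regardless of how the step sizes vary above a positive lower bound \cite{EB}. Grad, Lara and Marcavillaca \cite{GLM23,GLM24} combined over-relaxation with inertia in the sense of \cite{AA} for strongly quasiconvex minimization and equilibrium problems in $\R^d$, building on \cite{IL,Lara}.

Despr\'es and Pischke \cite{DP} formulated this method on a Hadamard manifold $X$. For a bifunction $f$ on a closed set $K\subseteq X$ containing the geodesic line through any two of its points, it reads
\[
\begin{cases}
y_k:=\exp_{x_k}(-\alpha_k\exp_{x_k}^{-1}x_{k-1}),\\
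z_k\in\argmin_{x\in K}\{f(y_k,x)+\frac{1}{2\beta_k}d^2(y_k,x)\},\\
x_{k+1}:=\exp_{z_k}((1-\rho_k)\exp_{z_k}^{-1}y_k),
\end{cases}\tag{RIPPA}\label{RIPPA}
\]
where $\alpha_k\in[0,1)$ and $\rho_k\in[1-\rho,1+\rho]$, and the inertia terms are required to satisfy
\[
\sum_{k=0}^\infty\alpha_kd^2(x_k,x_{k-1})<\infty.\tag{S}\label{S}
\]
Theorems 4.12 and 4.24 of \cite{DP} assert convergence under essentially the Euclidean parameter conditions. Consider minimization problems, where $f(x,y)=h(y)-h(x)$ and $h$ is strongly quasiconvex with modulus $\gamma$. Here those conditions allow every $\rho<1$ and all step sizes in a compact interval $[\bl,\bu]$ with $\gamma\bl>1$. It is also suggested in \cite[Section 1.2]{DP} that the more generous parameter conditions for minimization from \cite{GLM23} carry over to manifolds. We ask how large $\rho$ can really be.

\subsection{Contributions and related work}

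By scaling, the answer depends only on
\[
\mu:=\gamma\bl\in(0,\infty)\qquad\text{and}\qquad R:=\bu/\bl\in[1,\infty].
\]
Let $\rho^*(\mu,R)$ be the supremum of all $\rho<1$ for which \eqref{RIPPA}, under \eqref{S}, converges for every solvable minimization problem with these parameters on every Hadamard manifold. The Euclidean analogue of $\rho^*$ is identically $1$. Our main result, Theorem \ref{thm:main}, has three parts.

First, a number $\rho\in(0,1)$ guarantees convergence for all moduli if and only if
\[
\rho\leq\sqrt{\bl/\bu}.
\]
Thus constant step sizes admit the whole classical range. Step sizes that are only bounded below admit no over-relaxation uniformly in the modulus.

Second, for all $\mu$ and $R$ we have, up to absolute constant factors,
\[
\rho^*(\mu,R)\asymp\min\big\{1,\max\{R^{-1/2},\mu^{1/4}\}\big\}.
\]

Third, for $\mu\geq1$, which is the regime of \cite{DP}, and $R\geq50$, we have
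\[
\frac{1}{1000\mu}\leq1-\rho^*(\mu,R)\leq\frac1{2\mu}.
\]

All upper bounds on $\rho^*$ come from exactly periodic orbits with $K=X$, no inertia and a constant relaxation parameter. The manifold consists of positive definite matrices with the affine-invariant metric, the objective is continuous, and every proximal subproblem along the orbit has a unique solution. In the first two parts, the size of the matrices depends on the parameters. In the third, $4\times4$ matrices and a strongly convex objective suffice.

The last example shows that \cite[Theorems 4.12 and 4.24]{DP} are false as stated. Remark \ref{rem:error} locates the error, and Remark \ref{rem:EP} gives a valid parameter condition for general bifunctions. Our claims of sharpness concern minimization problems and are uniform over all manifolds. We do not determine the threshold on an individual manifold, and we have not optimized the absolute constants.

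The closest earlier negative result that we know is due to Bergmann, Persch and Steidl \cite{BPS}. Using positive definite matrices, they showed that reflections in convex sets need not be nonexpansive on symmetric Hadamard manifolds. A failure of such a one-step estimate does not by itself prevent convergence, as the case $R=1$ illustrates. Negative curvature is also known to increase the oracle complexity of convex optimization \cite{Cris,CB,HM}. For the unrelaxed method, convergence for strongly quasiconvex problems in Hadamard spaces is proved in \cite{DP0,Pischke}.

Our convergence proof treats the relaxation as a relative error. It uses the classical descent of the Moreau envelope, which also underlies the inexact method of \cite{KMPT} in $\R^d$. On arbitrary Hadamard manifolds, convergence with summable relative tolerances is shown for convex functions in \cite{LSV}.

\subsection{The method of construction}

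We first choose a closed geodesic polygon and then fit an objective to it. This follows the use of interpolation \cite{THG} to produce cycles of Euclidean first-order methods \cite{GDT}. The polygon is designed in a product of trees and transferred to matrices through the familiar fact that the hyperbolic plane resembles a tree at large scales (see \cite{BH}).

The threshold has a simple explanation. Suppose that the minimizer lies in a narrow pit of depth $H$ in an almost level plateau. A proximal step of size $\beta$ jumps into the pit from distances below about $\sqrt{2\beta H}$. Curvature allows many short over-relaxed steps, using little descent, to carry the iterate outward from distance $(2\bl H)^{1/2}$ to distance $(2\bu H)^{1/2}$. A step of size $\bu$ then reaches the minimizer and overshoots it by $\rho(2\bu H)^{1/2}$. The process can start again if $\rho^2\bu>\bl$.

\subsection{Outline}

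Section \ref{sec:prelim} collects the facts needed about manifolds and strongly quasiconvex functions. Section \ref{sec:conv} proves the convergence theorem. Section \ref{sec:orbits} constructs the periodic orbits and derives the main result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hadamard manifolds}

We refer to \cite{Bacak,BH} for background. In a Hadamard manifold $X$, every geodesic $c:[0,1]\to X$ satisfies
\[
d^2(c(t),w)\leq(1-t)d^2(c(0),w)+td^2(c(1),w)-t(1-t)d^2(c(0),c(1))\tag{CN}\label{CN}
\]
for all $w\in X$ and $t\in[0,1]$. The functions $d(\cdot,w)$ are convex. The Busemann function $\lim_{t\to\infty}(d(\cdot,c(t))-t)$ of a unit speed ray $c$ is convex and continuously differentiable with unit gradient \cite{HI}.

Let $\PD_N$ be the Hadamard manifold of real symmetric positive definite $N\times N$ matrices with the metric $\langle U,V\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}V)$ (see \cite[Chapter II.10]{BH}). The matrices of determinant one in $\PD_2$ form a plane of constant negative curvature. Block diagonal matrices give a distance-preserving embedding of the product of $m$ such planes into $\PD_{2m}$.

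\subsection{Strongly quasiconvex functions}

A function $h$ on a convex set $K\subseteq X$ is \emph{strongly quasiconvex} with modulus $\gamma>0$ if
\[
h(c(t))\leq\max\{h(c(0)),h(c(1))\}-\tfrac\gamma2t(1-t)d^2(c(0),c(1))
\]
for all geodesics $c:[0,1]\to K$ and $t\in[0,1]$. It is \emph{strongly convex} with modulus $\gamma$ if the maximum can be replaced by $(1-t)h(c(0))+th(c(1))$. By \eqref{CN}, the sum of a convex function and $\frac\gamma2d^2(\cdot,w)$ is strongly convex with modulus $\gamma$. For a fixed modulus, both classes are closed under finite maxima. We write $s_+:=\max\{s,0\}$ and
\[
\Prox_{\beta h}(y):=\argmin_{x\in K}\Big\{h(x)+\frac1{2\beta}d^2(x,y)\Big\}.
\]

\begin{lemma}\label{lem:comp}
Let $\psi$ be strongly convex with modulus $\nu$, let $\sigma>0$, and let $s\mapsto\phi(s)-\sigma s$ be nondecreasing on the range of $\psi$. Then $\phi\circ\psi$ is strongly quasiconvex with modulus $\sigma\nu$.
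\end{lemma}
\begin{proof}
For a geodesic $c$, put $s:=\max\{\psi(c(0)),\psi(c(1))\}$. Then $s-\psi(c(t))\geq\frac\nu2t(1-t)d^2(c(0),c(1))$ and $\phi(\psi(c(t)))\leq\phi(s)-\sigma(s-\psi(c(t)))$.
\end{proof}

\begin{lemma}[{cf.\ \cite[Lemma 3.9]{Pischke}}]\label{lem:prox}
Let $h$ be strongly quasiconvex with modulus $\gamma$ and minimizer $x^*$, and let $z\in\Prox_{\beta h}(y)$. Then
\[
d^2(y,z)+(1+\gamma\beta)d^2(z,x^*)\leq d^2(y,x^*)\qquad\text{and}\qquad\gamma\beta\,d(z,x^*)\leq2d(y,z).
\]
\end{lemma}
\begin{proof}
Compare $z$ with the point at parameter $t\in(0,1)$ on the geodesic from $z$ to $x^*$. Strong quasiconvexity and \eqref{CN} give $d^2(y,z)+(1-t)(1+\gamma\beta)d^2(z,x^*)\leq d^2(y,x^*)$. Let $t\to0$. The second claim follows from the first and the triangle inequality.
\end{proof}

\section{Convergence of the relaxed-inertial proximal point algorithm}\label{sec:conv}

Unless stated otherwise, we consider \eqref{RIPPA} for $f(x,y)=h(y)-h(x)$, so that $z_k\in\Prox_{\beta_kh}(y_k)$. Replacing $h$ by $\bl h$ and $\beta_k$ by $\beta_k/\bl$ does not change the iteration. We may therefore normalize the assumptions as follows:
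\begin{enumerate}
\item[$(B1)$] $h:K\to\R$ is strongly quasiconvex with modulus $\mu$ and has a minimizer $x^*$.
\item[$(B2)$] $1\leq\beta_k\leq R$ and $|\rho_k-1|\leq\rho$ for all $k$.
\end{enumerate}
Call $\rho\in[0,1)$ \emph{admissible} for $(\mu,R)$ if, for all $X$ and $K$, every run of \eqref{RIPPA} satisfying $(B1)$, $(B2)$ and \eqref{S} has $x_k\to x^*$. Any smaller nonnegative number is then admissible too. The number $\rho^*(\mu,R)$ is the supremum of the admissible values.

Put $a_k:=d(y_k,z_k)$, $b_k:=d(z_k,x^*)$ and $\delta_k:=d(y_k,x_k)=\alpha_kd(x_k,x_{k-1})$. Condition \eqref{S} implies $\delta_k\to0$. The relaxation and inertia steps enter the analysis only through
\begin{equation}\label{eq:rel}
d(x_{k+1},z_k)\leq\rho a_k,\qquad d(y_{k+1},z_k)\leq\rho a_k+\delta_{k+1}.
\end{equation}

\begin{theorem}\label{thm:conv}
Assume $(B1)$ and $(B2)$ with $\rho\in(0,1)$, and suppose that
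\[
\rho^2R\leq1\qquad\text{or}\qquad\rho^4<\mu(1-\rho^2).
\]
Then there are $q\in(0,1)$ and $C>0$, depending only on $\mu,R,\rho$, such that every run of \eqref{RIPPA} satisfies
\[
\max\{d^2(x_{k+1},x^*),d^2(y_k,x^*),d^2(z_k,x^*)\}\leq C\Big(q^kd^2(y_0,x^*)+\sum_{i=1}^kq^{k-i}\delta_i^2\Big)
\]
for all $k\geq 0$. In particular, $\rho$ is admissible for $(\mu,R)$.
\end{theorem}
\begin{proof}
We may assume $h(x^*)=0$. Put $\omega:=0$ if $\rho^2R\leq1$ and $\omega:=\mu/\rho^2$ otherwise, and define
\[
V_k:=2h(z_k)+\rho^2a_k^2+\omega(b_k+\rho a_k)^2.
\]
The positive constants $c_i$ below depend only on $\mu,R,\rho$. Lemma \ref{lem:prox} gives $b_k\leq2a_k/\mu$. Comparing $z_k$ with $x^*$ in the proximal subproblem gives $2h(z_k)\leq(a_k+b_k)^2$. Hence
\begin{equation}\label{eq:equiv}
\rho^2a_k^2\leq V_k\leq c_1a_k^2.
\end{equation}

Write $\beta:=\beta_{k+1}$ and $\delta:=\delta_{k+1}$. Compare $z_{k+1}$ with $z_k$ in the next subproblem, and apply Lemma \ref{lem:prox} to it. By \eqref{eq:rel}, we get
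\begin{align*}
2h(z_{k+1})+a_{k+1}^2/\beta&\leq2h(z_k)+(\rho a_k+\delta)^2/\beta,\\
a_{k+1}^2+(1+\mu\beta)b_{k+1}^2&\leq(b_k+\rho a_k+\delta)^2.
\end{align*}
Add $\omega$ times the second inequality to the first and use
\[
\mu\beta b_{k+1}^2-2\rho a_{k+1}b_{k+1}\geq-\frac{\rho^2}{\mu\beta}a_{k+1}^2.
\]
With $E:=c_2\delta(\sqrt{V_k}+\delta)$, the result is
\[
V_{k+1}+\rho^2\Big(1-\frac1\beta\Big)a_k^2+\Big(\frac{1-\omega\rho^2/\mu}{\beta}-\rho^2+\omega(1-\rho^2)\Big)a_{k+1}^2\leq V_k+E.
\]
The coefficient of $a_k^2$ is nonnegative. If $\rho^2R\leq1$, the coefficient of $a_{k+1}^2$ is $1/\beta-\rho^2\geq0$, and the two coefficients sum to $(1-\rho^2)/\beta\geq(1-\rho^2)/R$. Otherwise the coefficient of $a_{k+1}^2$ is the positive constant $\mu(1-\rho^2)/\rho^2-\rho^2$. In both cases \eqref{eq:equiv} yields
\[
V_{k+1}+c_3\min\{V_k,V_{k+1}\}\leq V_k+E.
\]
Whichever term attains the minimum, we get $V_{k+1}\leq V_k/(1+c_3)+E$. Young's inequality then gives $V_{k+1}\leq qV_k+c_4\delta_{k+1}^2$ for some $q\in(0,1)$.

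Finally, $V_0\leq c_1d^2(y_0,x^*)$ by \eqref{eq:equiv} and Lemma \ref{lem:prox}. Each of the three squared distances in the claim is at most $(a_k+b_k)^2\leq c_5V_k$.
\end{proof}

\begin{remark}\label{rem:flat}
In Euclidean space, Lemma \ref{lem:prox} gives
\[
\norm{x_{k+1}-x^*}^2\leq\norm{y_k-x^*}^2-\rho_k(2-\rho_k)a_k^2\quad\text{and}\quad\norm{y_k-x^*}\leq(1+2/\mu)a_k.
\]
So there the method converges under \eqref{S} for every $\rho<1$ and all $\mu$ and $R$ (cf.\ \cite{GLM23}).
\end{remark}

\section{Periodic orbits and the critical over-relaxation}\label{sec:orbits}

Throughout this section, $\rho\in(0,1)$. By a \emph{periodic orbit} we mean a nonconstant periodic run of \eqref{RIPPA} with $K=X$, $\alpha_k=0$ and $\rho_k=1+\rho$, along which all proximal subproblems have unique solutions. In such a run $x_k=y_k$, and $z_k$ is the point at parameter $1/(1+\rho)$ on the geodesic from $y_k$ to $y_{k+1}$.

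\subsection{Polygons in products of combs}

The \emph{comb} is the metric tree $\comb:=\R\times[0,\infty)$ with
\[
d((s,\ell),(s',\ell')):=\begin{cases}\ell+|s-s'|+\ell'&\text{if }s\neq s',\\|\ell-\ell'|&\text{if }s=s'.\end{cases}
\]
It consists of a spine $\{\ell=0\}$ with a tooth attached at every point. We give $\comb^m$ the $\ell^2$ product metric, write $(s_i(x),\ell_i(x))$ for the components of $x\in\comb^m$, and denote the origin by $o$.

A \emph{polygon} is a sequence $y_0,\dots,y_n,y_{n+1}=y_0$ in $\comb^m$ whose consecutive points are distinct. Its $k$-th \emph{side} is the geodesic from $y_k$ to $y_{k+1}$. Let $z_k$ be the point at parameter $1/(1+\rho)$ on this side and put $a_k:=d(y_k,z_k)$.

We call the side \emph{regular} with \emph{direction} $u_k\in\R^m$ if, for each $i$, the length of its $i$-th component is $|u_{k,i}|$ and, whenever $u_{k,i}\neq0$,
\[
\sgn u_{k,i}=\sgn\big(s_i(y_{k+1})-s_i(y_k)\big)\qquad\text{and}\qquad\ell_i(y_{k+1})<\frac{\rho}{1+\rho}|u_{k,i}|.
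\]
The last inequality says that no component starts to climb a tooth until strictly after $z_k$. For a regular side we have $\norm{u_k}=(1+\rho)a_k$, and we set
\[
B_k(x):=\frac1{\norm{u_k}}\sum_i\big(-u_{k,i}s_i(x)+|u_{k,i}|\ell_i(x)\big),\qquad g_k:=B_k-B_k(z_k).
\]
The functions $\pm s+\ell$ are convex and $1$-Lipschitz on $\comb$, so $B_k$ is convex and $1$-Lipschitz. By regularity, $B_k$ decreases at unit speed along the side from $y_k$ to some point beyond $z_k$.

Let $X_\lambda$ be $\PD_{2m}$ with its metric rescaled so that the $m$ embedded planes have curvature $-\lambda^2$. Multiplying $d$ by a constant $t>0$ and $h$ by $t^2$ changes neither geodesics, moduli nor proximal maps. A periodic orbit on $X_\lambda$ therefore gives one on $\PD_{2m}$ with the same parameters.

\begin{lemma}\label{lem:transfer}
Consider a polygon in $\comb^m$ whose sides with index $k<n$ are regular. For all large $\lambda$ there are points $\tilde y_0,\tilde z_0,\dots,\tilde y_n,\tilde z_n\in X_\lambda$ and convex $2$-Lipschitz functions $\tilde g_0,\dots,\tilde g_{n-1}:X_\lambda\to\R$ with the following properties.
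\begin{enumerate}
\item[(i)] $\tilde y_{k+1}=\exp_{\tilde z_k}(-\rho\exp^{-1}_{\tilde z_k}\tilde y_k)$ for $k\leq n$, where $\tilde y_{n+1}:=\tilde y_0$.
\item[(ii)] $\tilde g_k(\tilde z_k)=0$ and $\tilde g_k(x)\geq d(\tilde z_k,\tilde y_k)-d(x,\tilde y_k)$ for all $x\in X_\lambda$ and $k<n$.
\item[(iii)] As $\lambda\to\infty$, the mutual distances of these points and the values of each $\tilde g_k$ at them converge to the corresponding distances and values of $g_k$ in $\comb^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the plane of curvature $-\lambda^2$, use coordinates $(s,\ell)$ on one side of a geodesic line. Here $\ell$ is the distance to the line and $s$ is the arclength parameter of the foot point. The distance $d_\lambda$ between $(s,\ell)$ and $(s',\ell')$ satisfies
\begin{equation}\label{eq:fermi}
\cosh(\lambda d_\lambda)=\cosh(\lambda\ell)\cosh(\lambda\ell')\cosh(\lambda(s-s'))-\sinh(\lambda\ell)\sinh(\lambda\ell').
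\end{equation}
Using these coordinates in each factor gives maps $\iota_\lambda:\comb^m\to X_\lambda$ such that $d(\iota_\lambda x,\iota_\lambda x')\to d(x,x')$ for all $x,x'$.

Put $\tilde y_k:=\iota_\lambda y_k$. If $x$ has parameter $t$ on the $k$-th side, let $\tilde x$ have parameter $t$ on the geodesic from $\tilde y_k$ to $\tilde y_{k+1}$. This defines $\tilde z_k$ and makes (i) hold exactly. By \eqref{CN},
\[
d^2(\tilde x,\iota_\lambda x)\leq(1-t)d^2(\tilde y_k,\iota_\lambda x)+td^2(\tilde y_{k+1},\iota_\lambda x)-t(1-t)d^2(\tilde y_k,\tilde y_{k+1})\to0.
\]
This proves the statement about distances in (iii).

Fix $k<n$ and put $w:=u_k/\norm{u_k}$. Let $\tilde B$ be the Busemann function on $X_\lambda$ of the ray $t\mapsto\iota_\lambda((tw_1,0),\dots,(tw_m,0))$. From \eqref{eq:fermi} we obtain
\[
\tilde B(\iota_\lambda x)=\sum_i\Big(-w_is_i(x)+\frac{|w_i|}\lambda\log\cosh(\lambda\ell_i(x))\Big)\to B_k(x).
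\]
As $\tilde B$ is $1$-Lipschitz, also $\tilde B(\tilde x)\to B_k(x)$ for every point $x$ on any side.

Let $v$ be the unit vector at $\tilde z_k$ pointing to $\tilde y_k$. Choose $x$ beyond $z_k$ on the $k$-th side with $B_k(x)-B_k(z_k)=-d(x,z_k)$. By convexity,
\[
-\langle\nabla\tilde B(\tilde z_k),v\rangle\leq\frac{\tilde B(\tilde x)-\tilde B(\tilde z_k)}{d(\tilde x,\tilde z_k)}\to-1.
\]
Both vectors have unit length, so $\epsilon_\lambda:=\norm{\nabla\tilde B(\tilde z_k)-v}\to0$. Define
\[
\tilde g_k:=\tilde B-\tilde B(\tilde z_k)+\epsilon_\lambda d(\cdot,\tilde z_k).
\]
This function is convex, is $2$-Lipschitz for large $\lambda$, and satisfies (iii). For every $x'\in X_\lambda$, convexity of $\tilde B$ and of $d(\cdot,\tilde y_k)$ gives
\[
\tilde g_k(x')\geq\langle v,\exp^{-1}_{\tilde z_k}x'\rangle\geq d(\tilde z_k,\tilde y_k)-d(x',\tilde y_k).\qedhere
\]
\end{proof}

\subsection{An orbit of period three}

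\begin{theorem}\label{thm:three}
For every $\rho\in[0.999,1)$ there is a continuous function $h:\PD_4\to\R$, strongly convex with modulus $\gamma=\frac1{50(1-\rho)}$ and having a minimizer, for which \eqref{RIPPA} with the step sizes $1,1,50,1,1,50,\dots$ has a periodic orbit of period three.
\end{theorem}
\begin{proof}
Put $\zeta:=1-\rho^3$ and $\xi:=\zeta/(1+\rho)\leq\frac32(1-\rho)$. Consider the polygon in $\comb^2$ with vertices
\begin{gather*}
y_0:=\big((-\rho,0),(-\rho,0)\big),\qquad y_1:=\big((1/\rho,0),(-\zeta,\rho^2-\zeta)\big),\\
y_2:=\big((\tfrac52\zeta,1-\tfrac52\zeta),(1,0)\big).
\end{gather*}
Since $\zeta>2\rho\xi$, its first two sides are regular, with directions given by
\[
\frac{u_0}{1+\rho}=(\rho+\xi/\rho,\ \rho-2\xi),\qquad\frac{u_1}{1+\rho}=(-1/\rho+5\xi,\ \rho^2+\xi).
\]
These vectors differ from $(1,1)$ and $(-1,1)$ by at most $0.01$ in each entry. The points $z_k$ lie in the product of the spines, which we identify with $\R^2$:
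\[
z_0=\xi(1/\rho,-2),\qquad z_1=\xi(5,1),\qquad z_2=o.
\]

Let $(\beta_0,\beta_1,\beta_2):=(1,1,50)$, $(H_0,H_1,H_2):=(0.7\xi,0.7\xi,0)$ and $g_2:=d(\cdot,z_2)$. Define
\[
h_k:=H_k+\frac{a_k}{\beta_k}g_k+\frac\gamma2d^2(\cdot,z_k)\qquad(k=0,1,2).
\]
On $\R^2$ we have $a_kg_k(x)=-\langle u_k,x-z_k\rangle/(1+\rho)$ for $k=0,1$. Moreover $a_2=\sqrt2$ and $\gamma\xi/2\leq0.015$. Substitution gives the following upper bounds for $(h_k(z_j)-H_k)/\xi$:
\[
\begin{array}{c|ccc}
&j=0&j=1&j=2\\\hline
k=0&0&-6&-0.88\\
k=1&-0.5&0&-3\\
k=2&0.15&0.55&0
\end{array}
\]
Thus $h_k(z_j)<H_j$ whenever $j\neq k$.

Now replace the points and $g_0,g_1$ by their counterparts from Lemma \ref{lem:transfer}, drop the tildes, and define $a_k$, $g_2$ and $h_k$ by the same formulas on $X_\lambda$. For large $\lambda$ the six strict inequalities persist. The function $h:=\max_kh_k$ is strongly convex with modulus $\gamma$ and satisfies $h(z_k)=H_k$. Since $h\geq h_2\geq0$, its minimizer is $z_2$.

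For each $k$ and $x$, with $t:=d(x,y_k)$, we have $g_k(x)\geq a_k-t$. Therefore
\[
h(x)+\frac{t^2}{2\beta_k}\geq H_k+\frac{a_k^2+(a_k-t)^2}{2\beta_k}+\frac\gamma2d^2(x,z_k).
\]
Hence $\Prox_{\beta_kh}(y_k)=\{z_k\}$, and Lemma \ref{lem:transfer}(i) gives the orbit.
\end{proof}

\begin{remark}\label{rem:error}
Theorems 4.12 and 4.24 of \cite{DP} concern bifunctions $f$ having an equilibrium point, that is, a point $x^*$ with $f(x^*,\cdot)\geq0$. They assume:
\begin{enumerate}
\item[$(A2)$] $f(x,y)\geq0$ implies $f(y,x)\leq0$.
\item[$(A4)$] Each $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma$.
\item[$(A5)$] $f(x,z)-f(x,y)-f(y,z)\leq\eta(d^2(x,y)+d^2(y,z))$ for all $x,y,z$.
\end{enumerate}
Besides \eqref{S}, they require $\frac1{\gamma-8\eta}\leq\beta_k\leq e\leq\frac1{4\eta}$ and $\rho\leq1-4\eta e$, with $\beta_k$ bounded away from one of the two ends of its interval.

Take $\rho=0.999$ in Theorem \ref{thm:three}, so that $\gamma=20$, and put $f(x,y):=h(y)-h(x)$. With $\eta=10^{-6}$ and $e=51$, all hypotheses of both theorems hold, but the iterates do not converge.

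The proofs rely on \cite[Lemma 2.2]{DP}, quoted from \cite[Proposition 9]{SSG}. For $z=\exp_x(-t\exp_x^{-1}y)$ and $t\in[0,1]$, it claims that
\[
d^2(z,w)\leq(1+t)d^2(x,w)-td^2(y,w)+t(1+t)d^2(x,y).
\]
However, $x$ lies at parameter $1/(1+t)$ on the geodesic from $y$ to $z$, so \eqref{CN} gives exactly the opposite inequality. In flat spaces equality holds, and this objection does not apply there.
\end{remark}

\begin{remark}\label{rem:EP}
Convergence for general bifunctions is restored by a smaller bound on $\rho$. Assume $(A2)$, $(A4)$, $(A5)$, \eqref{S} and the existence of $x^*$. Let $\beta_k\in[\bl,\bu]$ with $4\eta\bu<1$ and $\mu':=\bl(\gamma-8\eta)>1$. Then every run of \eqref{RIPPA} converges to $x^*$ provided that
\[
\rho^2<(1-4\eta\bu)\,\frac{\mu'-1}{\mu'+1}.
\]
Indeed, in the notation of Section \ref{sec:conv}, $(A2)$ and $(A5)$ give $f(y_k,x^*)\leq f(y_k,z_k)+\eta(a_k^2+b_k^2)$. As in \cite{DP,IL}, compare $z_k$ with the midpoint of $z_k$ and $x^*$. By $(A4)$ and \eqref{CN}, this yields
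\[
(1-4\eta\bu)a_k^2+\tfrac12(1+\mu')b_k^2\leq d^2(y_k,x^*).
\]
By \eqref{eq:rel} and the Cauchy--Schwarz inequality, $d(y_{k+1},x^*)\leq q\,d(y_k,x^*)+\delta_{k+1}$, where
\[
q^2=\frac{\rho^2}{1-4\eta\bu}+\frac2{1+\mu'}<1.
\]
For small $\eta$ and large $\gamma\bl$, this condition keeps $\rho$ away from $1$ by an amount of order $1/(\gamma\bl)$. Theorem \ref{thm:three} shows that a loss of this order is necessary when $\bu\geq50\bl$.
\end{remark}

\subsection{Periodic orbits under the condition $\rho^2R>1$}

Fix a finite $R$ with $\rho^2R>1$ and put
\[
\varepsilon:=1-\frac1{\rho^2R},\qquad\kappa:=\frac{\rho(1-\rho)}{100}\leq\frac1{400}.
\]
Let $W$ be the least multiple of $20$ with $W\geq10^7/(\varepsilon\kappa^2)$, and set
\[
n:=W\big\lceil16\kappa^{-1}\log(1/\rho)\big\rceil,\qquad r:=\rho^{-1/n},\qquad A:=\tfrac13W^{3/2}.
\]
Since $\kappa^{-1}\log(1/\rho)\geq100$, we have $n\geq1600W$ and $\frac\kappa{17W}\leq\log r\leq\frac\kappa{16W}$. Consequently
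\begin{equation}\label{eq:r}
\frac\kappa{17W}\leq r-1\leq\frac\kappa{15W},\qquad r^{2W}\leq1+\frac\kappa4,\qquad\frac{\kappa W^2}{153}\leq A^2(r-1)\leq\frac{\kappa W^2}{135}.
\end{equation}

For $i,k\in\Z$ define $\Lambda(k):=(W-|k|)_+$ and
\[
S_i(k):=r^i\Lambda(k-i),\qquad L_i(k):=\begin{cases}\kappa r^i&\text{if }i<k<i+W,\\0&\text{otherwise.}\end{cases}
\]
We define a polygon $y_0,\dots,y_n$ in $\comb^{n+1}$. For $0\leq i<n$, the $i$-th component of $y_k$ is
\[
\Big(\sum_{q\in\Z}(-1)^qS_{i+qn}(k),\ \sum_{q\in\Z}L_{i+qn}(k)\Big),
\]
and the last component is $\big(A(r^k-\frac2{1+\rho}),0\big)$.

Informally, a slowly growing tent travels through the coordinates. A component that is moving toward the origin visits a short tooth at each step. This increases its weight in $u_k$, so that $u_k$ points slightly inward although the polygon moves outward. The last component provides a margin toward distant later points, which is used to obtain a modulus of order $\rho^4$.

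If $(s,\ell)$ is a component of $y_0$, then the corresponding component of $y_n$ is $(-s/\rho,\ell/\rho)$, and $s=0$ implies $\ell=0$. Therefore
\begin{equation}\label{eq:close}
z_n=o\qquad\text{and}\qquad a_n=D/\rho,\qquad\text{where }D:=d(y_0,o).
\end{equation}

For $k<n$, the $k$-th side involves the indices $k+i$ with $-W<i\leq W$, which are distinct modulo $n$, and the last component. Put
\[
w_i:=\begin{cases}r^i&\text{if }1\leq i\leq W,\\-(1+\kappa)r^i&\text{if }i\in\{1-W,0\},\\-(1+2\kappa)r^i&\text{if }1-W<i<0.\end{cases}
\]
As $\kappa<\rho/(1+\rho)$, the side is regular. Its direction $u_k$ has the entry $(-1)^{\lfloor(k+i)/n\rfloor}r^kw_i$ at the residue of $k+i$ and the last entry $r^kA(r-1)$. All other entries vanish. By \eqref{eq:r} we have $1\leq w_i^2\leq(1+2\kappa)^2$. With $U:=\norm{u_0}$ and $a:=U/(1+\rho)$, it follows that
\begin{equation}\label{eq:U}
2W\leq U^2\leq2.1W,\qquad\norm{u_k}=r^kU,\qquad a_k=r^ka\qquad(k<n).
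\end{equation}

\begin{lemma}\label{lem:F}
The function $F(p):=\sum_{-W<i\leq W}w_iS_i(p)$ on $\Z$ has the following properties.
\begin{enumerate}
\item[(i)] $F(p)=0$ for $|p|\geq2W$, and $F(p)\geq0$ for $p\geq W$.
\item[(ii)] $F(p)\leq0$ for $p\leq0$, and $F(0)\leq-\kappa W^2/8$.
\item[(iii)] $F(p)-F(0)\geq1.84Wp$ and $F(0)-F(-p)\geq1.84Wp$ for $0\leq p\leq W/10$.
\item[(iv)] $F(p)-F(0)\geq\kappa W^2/8$ for $p\geq W/20$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega_i:=|w_i|r^i$. By \eqref{eq:r}, we have $\omega_i\in[1,1+\kappa/4]$ for $i\geq1$ and $\omega_i\in[1+\kappa/2,1+2\kappa]$ for $i\leq0$. Also
\[
F(p)=\sum_{i=1}^W\big(\omega_i\Lambda(p-i)-\omega_{1-i}\Lambda(p+i-1)\big),
\]
which gives (i). For $p\leq0$ and $i\geq 1$ we have $\Lambda(p-i)\leq\Lambda(p+i-1)$. Hence $F(p)\leq-\frac\kappa4\sum_{i=1}^W\Lambda(p+i-1)$, which gives (ii).

The difference $\Lambda(p+1-i)-\Lambda(p-i)$ is $1$ for $p<i\leq p+W$, is $-1$ for $p-W<i\leq p$, and vanishes otherwise. For $|p|\leq W$, its sign agrees with that of $w_i$ for $2(W-|p|)$ indices and is opposite for $|p|$ indices. Thus
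\[
F(p+1)-F(p)\geq2(W-|p|)-(1+2\kappa)|p|\geq2W-3.01|p|.
\]
Summation gives (iii), as well as $F(p)-F(0)\geq0.49Wp$ for $0\leq p\leq W$. The latter proves (iv) for $p\leq W$. For $p\geq W$, (iv) follows from (i) and (ii).
\end{proof}

\begin{lemma}\label{lem:poly}
For $0\leq k<n$, the polygon satisfies the following estimates.
\begin{enumerate}
\item[(i)] $D^2\geq0.6W^3$ and $d^2(y_k,o)\geq r^kD^2$.
\item[(ii)] $d(z_k,o)\leq r^kWU$, and $d(z_j,z_k)\leq2\sum_{i=j+1}^ka_i$ for $j<k$.
\item[(iii)] If $k<j<n$ and $j-k\leq W/20$, then $g_k(z_j)\leq-0.7(j-k)a_k$.
\item[(iv)] If $k+W/20<j<n$ or $j=n$, then $g_k(z_j)\leq-\frac\kappa{800}\max\{2Wa_k,d(z_k,z_j)\}$.
\item[(v)] If $k':=k+W/10<n$, then $g_{k'}(y_k)\geq0.085Wa_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T:=\sum_i(S_i(0)+L_i(0))^2$. From $\sum_i\Lambda(i)^2=(2W^3+W)/3$, the bound $L_i\leq\kappa S_i$ and \eqref{eq:r}, we get $0.6W^3\leq T\leq0.7W^3$. For $0\leq k\leq n$,
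\[
d^2(y_k,o)=r^{2k}T+A^2\Big(r^k-\frac2{1+\rho}\Big)^2\leq r^{2k}W^3.
\]
On $[1,\infty)$, the function $t\mapsto Tt+A^2(t-\frac2{1+\rho})^2/t$ has derivative at least $T-3A^2>0$. This proves (i). By convexity, $d(z_k,o)\leq r^{k+1}W^{3/2}\leq r^kWU$. Together with $d(z_{i-1},z_i)\leq\rho a_{i-1}+a_i\leq2a_i$, this proves (ii).

Let $0\leq j\leq n$ and suppose $p:=j-k\geq-W$. Using $S_{k+i+qn}(j)=r^{k+qn}S_i(p-qn)$ and Lemma \ref{lem:F}(i), we find
\begin{equation}\label{eq:B}
r^{-k}UB_k(y_j)=-F(p)+r^nF(p-n)-A^2(r-1)\Big(r^p-\frac{2r^{-k}}{1+\rho}\Big)+E_{k,j},
\end{equation}
where $E_{k,j}:=r^{-2k}\sum_i|u_{k,i}|\ell_i(y_j)$. The vector $(\ell_i(y_j))_i$ has norm at most $\kappa r^j\sqrt W$, so $0\leq E_{k,j}\leq1.5\kappa Wr^p$. The term $F(p-n)$ is nonpositive and vanishes for $p\leq0$. Hence, for $p\geq1$,
\[
r^{-k}U\big(B_k(y_k)-B_k(y_j)\big)\geq F(p)-F(0)+\frac{\kappa W^2}{153}(r^p-1)-1.5\kappa Wr^p.
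\]
By Lemma \ref{lem:F}, the right side is at least $1.8Wp$ if $p\leq W/10$, and at least $\kappa W^2r^p/160$ if $p\geq W/20$. Using $U^2\leq2.1W$, we obtain
\begin{equation}\label{eq:drop}
B_k(y_k)-B_k(y_j)\geq\begin{cases}0.85\,p\,r^kU&\text{if }1\leq p\leq W/10,\\\kappa Wr^jU/340&\text{if }p\geq W/20.\end{cases}
\end{equation}

We have $B_k(z_k)=B_k(y_k)-a_k$, and convexity gives $(1+\rho)B_k(z_j)\leq\rho B_k(y_j)+B_k(y_{j+1})$. In the situation of (iii), \eqref{eq:drop} therefore yields
\[
g_k(z_j)\leq a_k-0.85\big((1+\rho)p+1\big)a_k\leq-0.7pa_k.
\]
For $k+W/20<j<n$, it yields
\[
g_k(z_j)\leq a_k-\kappa Wr^jU/340\leq-\kappa Wr^jU/400.
\]
Since $d(z_k,z_j)\leq2r^jWU$ by (ii), this proves (iv) for $j<n$. Next, \eqref{eq:B} with $p=0$ gives $r^{-k}UB_k(y_k)\geq\kappa W^2(\frac18-\frac1{135})$. As $B_k(o)=0$, it follows that $g_k(o)\leq-\kappa Wr^kU/400$. With (ii), this proves (iv) for $j=n$.

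Finally, apply \eqref{eq:B} to $B_{k'}$ at $y_k$ and at $y_{k'}$. This gives
\[
r^{-k'}U\big(B_{k'}(y_k)-B_{k'}(y_{k'})\big)\geq F(0)-F(-W/10)-1.5\kappa W\geq0.18W^2.
\]
Since $B_{k'}(z_{k'})\leq B_{k'}(y_{k'})$ and $U^2\leq2.1W$, we get (v).
\end{proof}

It remains to fit a function to this polygon. It will be the maximum of one function for each side.

\begin{theorem}\label{thm:long}
Let $\rho\in(0,1)$ and $\rho^{-2}<R<\infty$. Then there are an integer $N$ and a continuous function $h:\PD_N\to\R$, having a minimizer and strongly quasiconvex with modulus
\[
10^{-18}\rho^2(\rho^2-R^{-1})(1-\rho)^3,
\]
for which \eqref{RIPPA} has a periodic orbit with step sizes in $[1,R]$.
\end{theorem}
\begin{proof}
\textbf{Step 1: Constants.} Put $\beta_k:=r^k\in[1,1/\rho]$ for $k<n$ and $\beta_n:=R$. Define
\[
\sigma:=\frac a{20},\qquad\nu:=\frac{\kappa\rho}{2000WU},\qquad\gamma:=\sigma\nu,\qquad\vartheta_k:=\frac{\kappa Wr^ka}{1000},\qquad\tau_k:=\frac{Wr^ka}{30}.
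\]
Since $a\geq U/2$ and $W\leq1.25\cdot10^7/(\varepsilon\kappa^2)$, we have $\gamma\geq10^{-12}\varepsilon\kappa^3\rho$, and this lower bound is the modulus in the statement. By Lemma \ref{lem:poly}(ii), all distances $d(z_j,z_k)$ are at most $2WU/\rho$. Hence
\begin{equation}\label{eq:quad}
\frac\nu2d^2(z_j,z_k)\leq\frac\kappa{2000}d(z_j,z_k)\qquad(0\leq j,k\leq n).
\end{equation}
Define decreasing levels by
\[
H_{-1}:=\Big(1-\frac\varepsilon4\Big)\frac{D^2}2,\qquad H_k:=H_{k-1}-\frac34r^ka^2\quad(k\geq0),\qquad H_*:=H_{n+W}.
\]
By \eqref{eq:r}, the choice of $W$, \eqref{eq:U} and Lemma \ref{lem:poly}(i),
\begin{equation}\label{eq:total}
H_{-1}-H_*\leq\frac{3a^2r^{n+W+1}}{4(r-1)}\leq\frac{13Wa^2}{\kappa\rho}\leq10^{-5}\varepsilon W^2a^2\leq\frac{\varepsilon D^2}8.
\end{equation}

\textbf{Step 2: Finitely many strict inequalities.} For $k<n$ put
\begin{gather*}
\psi_k:=g_k+\frac\nu2d^2(\cdot,z_k),\qquad\phi_k(s):=\frac{a_k^2-(a_k-s)_+^2}{2\beta_k}+\sigma s_+,\\
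Q_k(t):=H_k+\frac{a_k^2-t^2}{2\beta_k}.
\end{gather*}
We claim that the following hold for all $k<n$:
\begin{enumerate}
\item[(a)] $a_k/\beta_k>\sigma$ and $a_n^2/(2R)<H_*$.
\item[(b)] For each $j\in\{0,\dots,n\}\setminus\{k\}$, either $\psi_k(z_j)<-\vartheta_k$, or $j<n$ and $H_k+\phi_k(\psi_k(z_j))<H_j$.
\item[(c)] $H_*+\frac\gamma2d^2(z_k,z_n)<H_k$.
\item[(d)] $Q_k(d(y_k,z_n))<0$, $Q_k(\tau_k)<H_*$ and $Q_k(\vartheta_k)<H_{k+2W}$.
\item[(e)] If $k':=k+W/10<n$, then $g_{k'}(y_k)>2\tau_k$.
\end{enumerate}

For (a), note that $a_k/\beta_k=a$. Also $a_n^2/(2R)=(1-\varepsilon)D^2/2<H_*$ by \eqref{eq:close} and \eqref{eq:total}.

For (b), first let $j<k$ and put $\Sigma:=\sum_{i=j+1}^ka_i\geq a_k$. As $g_k$ is $1$-Lipschitz, \eqref{eq:quad} and Lemma \ref{lem:poly}(ii) give $\psi_k(z_j)\leq4\Sigma$. Hence
\[
\phi_k(\psi_k(z_j))\leq\tfrac12aa_k+4\sigma\Sigma\leq0.7a\Sigma<\tfrac34a\Sigma=H_j-H_k.
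\]
Next let $j<n$ with $1\leq p:=j-k\leq W/20$. Then $\psi_k(z_j)\leq-0.69pa_k$ by \eqref{eq:quad} and Lemma \ref{lem:poly}(ii), (iii). Since $H_k-H_j\leq0.76paa_k$, we get
\[
\phi_k(\psi_k(z_j))\leq-\tfrac12aa_k\big((1+0.69p)^2-1\big)\leq-0.9paa_k<H_j-H_k.
\]
For all remaining $j$, Lemma \ref{lem:poly}(iv) and \eqref{eq:quad} give
\[
\psi_k(z_j)\leq-\big(\tfrac1{800}-\tfrac1{2000}\big)2\kappa Wa_k=-\tfrac32\vartheta_k.
\]

For (c), we have
\[
\frac\gamma2d^2(z_k,z_n)\leq\frac{\sigma\kappa r^nWU}{2000}<\frac34Wr^na^2\leq H_k-H_*.
\]

For (d), note that $Q_k(t)<H_{k-1}-t^2/(2r^k)$. The first inequality follows from Lemma \ref{lem:poly}(i) and $H_{-1}<D^2/2$. The second follows from \eqref{eq:total} and $\tau_k^2/(2r^k)\geq W^2a^2/1800$. For the third, $\kappa^2W\geq10^7$ gives
\[
\vartheta_k^2/(2r^k)\geq5Wr^ka^2>H_{k-1}-H_{k+2W}.
\]

Lastly, (e) follows from Lemma \ref{lem:poly}(v).

\textbf{Step 3: The function.} Keep all constants of Step 1 fixed. Replace the points and the $g_k$ by their counterparts on $X_\lambda$ from Lemma \ref{lem:transfer}, and drop the tildes. Define $a_k:=d(y_k,z_k)$, $\psi_k$, $\phi_k$ and $Q_k$ from these new data. By Lemma \ref{lem:transfer}(iii), we can fix $\lambda$ so large that (a)--(e) still hold. For $L>0$ put
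\begin{align*}
h_k&:=H_k+\phi_k\circ\psi_k-L(-\vartheta_k-\psi_k)_+\qquad(k<n),\\
h_n&:=\min\{Ld(\cdot,z_n),H_*\}+\tfrac\gamma2d^2(\cdot,z_n),
\end{align*}
and let $h:=\max_{0\leq k\leq n}h_k$.

By (a), $\phi_k$ has slope at least $\sigma$ everywhere. Also $\psi_k$ is strongly convex with modulus $\nu$. By Lemma \ref{lem:comp}, each $h_k$ with $k<n$ is strongly quasiconvex with modulus $\gamma$. So is $h_n$, by the same lemma with $\psi=\frac\gamma2d^2(\cdot,z_n)$ and slope $1$. Thus $h$ is continuous and strongly quasiconvex with modulus $\gamma$.

By (b) and (c), for all large $L$ we have $h(z_k)=H_k$ for $k<n$ and $h(z_n)=0$. Since $h\geq h_n\geq0$, the minimizer is $z_n$. Using (d), we fix $L\geq a_n/R$ so large that, in addition,
\begin{equation}\label{eq:pit}
Ld(x,z_n)<H_*\quad\text{implies}\quad Q_k(d(x,y_k))<0\text{ for all }k<n.
\end{equation}

\textbf{Step 4: The proximal points.} Let $k<n$, $x\neq z_k$ and $t:=d(x,y_k)$. To prove $\Prox_{\beta_kh}(y_k)=\{z_k\}$, we must show $h(x)>Q_k(t)$.

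\emph{Case 1: $t\leq\vartheta_k$.} Lemma \ref{lem:transfer}(ii) gives $\psi_k(x)>a_k-t>-\vartheta_k$. Hence
\[
h(x)\geq H_k+\phi_k(\psi_k(x))>H_k+\phi_k(a_k-t)\geq Q_k(t).
\]

\emph{Case 2: $Ld(x,z_n)<H_*$.} Then $Q_k(t)<0\leq h(x)$ by \eqref{eq:pit}.

\emph{Case 3: $t>\vartheta_k$ and $Ld(x,z_n)\geq H_*$.} Now $h(x)\geq H_*$, and $Q_k(t)<H_{k+2W}$ by (d). If $t\geq\tau_k$, then $Q_k(t)<H_*$ by (d) and we are done. If $k':=k+W/10\geq n$, then $H_{k+2W}\leq H_*$ and we are done again. Otherwise (e) and the Lipschitz bound give $\psi_{k'}(x)\geq g_{k'}(y_k)-2t>0$, so that
\[
h(x)\geq H_{k'}>H_{k+2W}>Q_k(t).
\]

Finally, let $k=n$ and $x\neq z_n$. By the triangle inequality, (a) and the choice of $L$,
\[
\frac{a_n^2-d^2(x,y_n)}{2R}\leq\min\Big\{\frac{a_n}Rd(x,z_n),\frac{a_n^2}{2R}\Big\}<h_n(x)\leq h(x).
\]
So $\Prox_{Rh}(y_n)=\{z_n\}$. Repeat the step sizes $\beta_0,\dots,\beta_n$ periodically and start at $y_0$. By Lemma \ref{lem:transfer}(i), this gives a periodic orbit on $X_\lambda$, and hence one on $\PD_N$ with $N=2(n+1)$.
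\end{proof}

\subsection{The critical over-relaxation}

\begin{theorem}\label{thm:main}
Let $R\in[1,\infty]$. With admissibility and $\rho^*$ defined for minimization problems as in Section \ref{sec:conv}, the following hold.
\begin{enumerate}
\item[(i)] A number $\rho\in(0,1)$ is admissible for $(\mu,R)$ for every $\mu>0$ if and only if $\rho^2R\leq1$. Moreover, $\lim_{\mu\to0}\rho^*(\mu,R)=R^{-1/2}$.
\item[(ii)] For every $\mu>0$, with $\Psi:=\min\{1,\max\{R^{-1/2},\mu^{1/4}\}\}$,
\[
\Psi/\sqrt2\leq\rho^*(\mu,R)\leq2\cdot10^5\,\Psi.
\]
\item[(iii)] If $\mu\geq1$ and $R\geq50$, then
\[
\frac1{1000\mu}\leq1-\rho^*(\mu,R)\leq\frac1{2\mu}.
\]
\end{enumerate}
All three statements remain true if admissibility is tested only on continuous functions on the manifolds $K=X=\PD_N$, $N\geq1$.
\end{theorem}
\begin{proof}
(i) If $\rho^2R\leq1$, apply Theorem \ref{thm:conv}. If $\rho^2R>1$, apply Theorem \ref{thm:long} with a finite $R'\in(\rho^{-2},R]$. It shows that $\rho$ is not admissible for any sufficiently small $\mu$. The limit follows from these two facts.

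(ii) Theorem \ref{thm:conv} gives $\rho^*\geq R^{-1/2}$. It also applies to $\rho=\min\{1,\mu^{1/4}\}/\sqrt2$, because then $\rho^4\leq\mu/4<\mu(1-\rho^2)$. This proves the lower bound.

For the upper bound, put $\rho:=\max\{\sqrt{2/R},10^5\mu^{1/4}\}$. If $\rho\leq1/2$, apply Theorem \ref{thm:long} with $R'=2/\rho^2\leq R$. It gives a periodic orbit for a function of modulus at least $10^{-18}\rho^4/16\geq\mu$, so $\rho^*\leq\rho$. If $\rho>1/2$, then $\rho^*\leq1<2\rho$. In both cases $\rho^*\leq\min\{1,2\rho\}\leq2\cdot10^5\Psi$.

(iii) For $\rho=1-\frac1{2\mu}$ we have $\mu(1-\rho^2)=(1+\rho)/2>\rho^4$, so this value is admissible by Theorem \ref{thm:conv}. For $\rho=1-\frac1{1000\mu}\geq0.999$, Theorem \ref{thm:three} gives a periodic orbit for a function of modulus $20\mu$, so this value is not admissible.

The final assertion holds because all the counterexamples used are continuous functions on some $\PD_N$.
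\end{proof}

\end{document}
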